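# NONDEGENERACY AND ISOLATED TRAJECTORIES OF EXPONENTIAL PENALTY FUNCTIONS IN POLYNOMIAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the penalty function $f-\alpha^{-1}\sum_j c_j[h(g_j+\delta)]^\alpha$ of a polynomial program, where the weights $c_j$ are positive and $h$ is the exponential or a positive increasing rational function. No convexity, constraint qualification, second-order condition or genericity is assumed. On any compact set where the gradients of all the constraints, active or not, span $R^n$, every stationary point is shown to be nondegenerate for large $\alpha$. The inverse Hessian there is bounded by $\exp(C\alpha)$, and this order is sharp. If the gradients span everywhere, and if for exponential $h$ the constraint map is proper, then only finitely many exponents $\alpha>0$ admit a degenerate stationary point. Under spanning, stability and growth conditions, the global maximizers eventually form finitely many isolated analytic trajectories. Each converges to an optimal solution of the program with constraints $g_j\le-\delta$.

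## I. Introduction

Consider the family of programs

$$(P_b)\qquad \max f(x),\quad\text{subject to}\quad g_j(x)\le b_j,\quad j=1,\dots,m,$$

of which $(P_0)$ is to be solved. Evans and Gould [10] introduced the general exponential multiplier functions $\beta[h(\xi+\delta)]^\alpha$. Their two examples were $h(\xi)=\exp\xi$ and an affine $h$. With the choice $\beta=1/\alpha$ made in their Section V, and with fixed weights $c_j>0$, the penalty function is

$$P(x;\alpha)=f(x)-\frac1\alpha\sum_{j=1}^m c_j\,[h(g_j(x)+\delta)]^\alpha. \tag{1.1}$$

They showed that stability of $(P_0)$, together with a growth condition, makes subsequences of penalty function maximizers converge to optimal or nearly optimal solutions.

To use such a method one would like to know more. Are the maximizers isolated? Do they move smoothly with $\alpha$? Does Newton's method converge to them quadratically? Each of these depends on whether the Hessian of the penalty function is nonsingular.

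The classical answer is the isolated trajectory theory of Fiacco and McCormick [11]. It requires independent active gradients, strict complementarity and the second-order sufficient condition; see [6] for the exponential penalty under regularity assumptions. These conditions hold for generically perturbed data [15], but that says nothing about a given program. For linear programs the trajectory is understood without them [7], with the help of concavity. For nonconvex polynomial programs, the closest work known to us is that of Basu and Mohammad-Nezhad [3] on the logarithmic barrier. They obtain finiteness and nondegeneracy of critical points under additional algebraic hypotheses. For the barrier, some such hypothesis is unavoidable (Example 2 below).

In this paper we show that for (1.1) the regularity conditions can be replaced by a spanning condition which bounds on the variables already supply. A special case of our results is the following.

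> Let $f,g_1,\dots,g_m$ be any polynomials such that $(P_0)$ is feasible and its constraints include an upper and a lower bound on each variable. Let $h=\exp$ and $\delta=0$. Then, for all but finitely many $\alpha>0$, every stationary point of $P(\cdot\,;\alpha)$ has a nonsingular Hessian. For large $\alpha$ the global maximizers form finitely many analytic trajectories, each converging to an optimal solution. Along them the inverse Hessian has norm at most $\exp(C\alpha)$, for a constant $C$ depending on the program.

The program may have a continuum of solutions, and it need not have Lagrange multipliers. The general statements are Theorems 3.5, 4.1 and 4.2. The nondegeneracy is an algebraic phenomenon, and it can fail if $f$ is merely analytic (Example 4).

The main tool is Ax's theorem on functional transcendence [2]. Wang [16] used transcendence to prove that a homoscedastic Gaussian mixture has finitely many critical points. Améndola and Rodriguez [1] and Okuno [13] extended this to all Gaussian mixtures. Those results concern finiteness at fixed parameters and allow degenerate critical points. Here the exponent is treated as a variable, and the conclusions are nondegeneracy and a quantitative bound. The use of o-minimality to make a trajectory converge is standard; see [12].

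We use the following definitions and notation.

a) $X\subseteq R^n$ is an open semialgebraic set on which the data are defined. Usually $X=R^n$.

b) A function is *rational on* $X$ if it is a quotient of real polynomials whose denominator has no zero in $X$.

c) $S_b=\{x\in X: g(x)\le b\}$, and $e$ is the $m$-vector of ones.

d) $x$ is a *spanning point* if $\nabla g_1(x),\dots,\nabla g_m(x)$ span $R^n$.

e) A stationary point is *nondegenerate* if the Hessian there is nonsingular.

f) A map is *proper* if inverse images of compact sets are compact.

g) $\sigma(A)$ is the least singular value of the matrix $A$. Quotients of vectors are taken componentwise.

## II. Exponential Penalty Functions and Their Hessians

We consider two classes of multiplier functions, corresponding to the two examples of [10].

**Definition:** $h$ is of *exponential type* if $h=\exp$. It is of *power type* if $h(0)=1$ and $h$ is rational, with $h>0$ and $h'>0$, on an interval containing $0$ and all the values $g_j(x)+\delta$, $x\in X$.

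**Example 1:** The function $h(\xi)=1+\xi/M$, $M>0$, is of power type whenever every $g_j+\delta$ exceeds $-M$ on $X$.

Put $\phi_j=\log h(g_j+\delta)$, and let $J(x)$ be the $m\times n$ Jacobian matrix of $\phi$. For either type, the entries of $J$ are rational on $X$ if the $g_j$ are. The rank of $J(x)$ is $n$ exactly at spanning points. For an $m$-vector $y$ define

$$H(x,y)=\nabla^2f(x)-\sum_j y_j\nabla^2\phi_j(x),\qquad B(x,y)=J(x)^T\operatorname{diag}(y)\,J(x).$$

With $y_j=c_j\exp(\alpha\phi_j(x))$ we have

$$\nabla P(x;\alpha)=\nabla f(x)-J(x)^Ty,\qquad \nabla^2P(x;\alpha)=H(x,y)-\alpha B(x,y). \tag{2.1}$$

At a spanning point $B$ is positive definite. Degeneracy therefore means that $\alpha$ is a root of a nonzero polynomial whose coefficients are rational in $x$ and $y$. We will show that such a relation cannot persist along a curve of stationary points.

The following known facts will be used.

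**a.** Call a set or function *definable* if it is described by a first-order formula in $+,\cdot,<,\exp$ and real constants. By Wilkie's theorem [17], every definable subset of $R$ is a finite union of points and intervals. The following are consequences [8].

- A definable family of nonempty sets has a definable selection.
- A discrete definable set is finite, and the finite members of a definable family have bounded cardinality.
- A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces.

In particular, the germs of definable functions at $+\infty$, or to the right of a given real number, form an ordered field closed under differentiation.

**b.** (Tarski–Seidenberg [5].) A first-order formula in $+,\cdot,<$ and real constants is equivalent to a Boolean combination of polynomial sign conditions, simultaneously over all real closed fields containing $R$. Thus a sentence true over $R$ is true over each such field. We say that a point with coordinates in an ordered field $F\supseteq R$ lies in a given semialgebraic set if it satisfies the sign conditions defining the set.

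**c.** Let $F\supseteq R$ be a field, and let $\mathcal D$ be the $F$-vector space of all derivations of $F$ which vanish on $R$. These obey the chain rule for real rational functions. For $v\in F^k$, the dimension of $\{Dv:D\in\mathcal D\}$ equals the transcendence degree of $R(v)$ over $R$. If $Dv=0$ and $Dt\ne0$ for some $D\in\mathcal D$, then $t$ is transcendental over $R(v)$.

**d.** (Ax [2, Theorem 3].) Let $F$ be a field of characteristic zero, and let $\Delta$ be a set of derivations of $F$ with common kernel $C$. Let $u_1,\dots,u_r\in F$ be linearly independent over $\mathbb Q$ modulo $C$. Let $z_1,\dots,z_r$ be nonzero elements with $Dz_k/z_k=Du_k$ for all $k$ and all $D\in\Delta$. Then

$$\operatorname{tr.deg}_C\,C(u,z)\ \ge\ r+\operatorname{rank}\,(Du_k)_{D\in\Delta,\ k\le r}.$$

## III. Nondegenerate Stationary Points

In this section we show that only finitely many exponents are exceptional. The following assumptions are in force in Sections III and IV.

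A-1. The functions $f,g_1,\dots,g_m$ are rational on $X$.

A-2. The function $h$ is of exponential type or of power type. The numbers $c_j>0$ and $\delta\ge0$ are fixed.

The lemmas will be applied in two different fields, so we state them abstractly. Let $F\supseteq R$ be an ordered field with a derivation $\partial$, also written as a prime, whose kernel is $R$. Let $t\in F$ satisfy $t>0$ and $t'=1$. The element $t$ plays the part of $\alpha$.

**Definition:** A *formal stationary point* consists of $x\in F^n$ lying in $X$ and $y,\ell\in F^m$ such that

$$y>0,\qquad \nabla f(x)=J(x)^Ty,\qquad \ell'=J(x)x',\qquad y'/y=(t\ell)'. \tag{3.1}$$

For the exponential type we also require $\ell=g(x)+\delta e$.

Given such a point, put $\langle a,b\rangle=\sum_j y_ja_jb_j$. This form is positive definite on $F^m$. Applying $D\in\mathcal D$ to the second relation in (3.1) gives $H\,Dx=J^TDy$. Hence $\langle JD_1x,D_2y/y\rangle=(D_1x)^TH\,D_2x$. Since $H$ is symmetric,

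$$\langle JD_1x,\ D_2y/y\rangle=\langle JD_2x,\ D_1y/y\rangle,\qquad D_1,D_2\in\mathcal D. \tag{3.2}$$

The first lemma is a reformulation of Ax's theorem. It provides the derivations to be used in (3.2).

**LEMMA 3.1:** Let $u,z\in F^k$, with all $z_i\ne0$ and $z'/z=u'$. Put

$$\Lambda=\{q\in\mathbb Q^k: q\cdot u\in R\},\qquad T=\{\xi\in F^k: q\cdot\xi=0\text{ for all }q\in\Lambda\}.$$

Then

i) $Du$ and $Dz/z$ lie in $T$ for every $D\in\mathcal D$, and $\xi\in T$ implies $\xi'\in T$;

ii) for every $\xi\in T$ there is a $D\in\mathcal D$ with $Dt=0$ and $Dz/z-Du=\xi$.

**PROOF:** Let $q\in\Lambda$ have integer entries. Both $q\cdot u$ and $\prod_i z_i^{q_i}$ have derivative zero. They are therefore real, and every $D\in\mathcal D$ annihilates them. This gives the first assertion of i). The second follows by differentiating $q\cdot\xi=0$.

For ii), choose a maximal index set $I$ such that the $u_i$, $i\in I$, are linearly independent over $\mathbb Q$ modulo $R$. A vector of $T$ is determined by its coordinates in $I$. If $I$ is empty, then $T=0$ and there is nothing to prove. Otherwise consider

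$$V=\{(Du_I,\ Dz_I/z_I):D\in\mathcal D\}$$

and the linear map $V\to F^I$ given by $(a,b)\mapsto b-a$.

Let $\Delta$ consist of those $D\in\mathcal D$ with $Dz_I/z_I=Du_I$. It contains $\partial$, so its common kernel is $R$. The kernel of our linear map has dimension $\rho=\operatorname{rank}(Du_i)_{D\in\Delta,\,i\in I}$. By facts c and d, $\dim V\ge|I|+\rho$. The map is therefore onto.

In view of i), some $D$ satisfies $Dz/z-Du=\xi$. Replacing $D$ by $D-(Dt)\partial$ preserves this equation and makes $Dt=0$. Q.E.D.

**LEMMA 3.2:** Let $h$ be of power type, and let $(x,y,\ell)$ be a formal stationary point at which $J(x)$ has rank $n$. Then $t$ is transcendental over $R(x,y)$, and $H(x,y)-tB(x,y)$ is nonsingular.

**PROOF:** Put $p_j=h(g_j(x)+\delta)$. By the chain rule, $Dp/p=JDx$ for every $D\in\mathcal D$. In particular $p'/p=\ell'$. Apply Lemma 3.1 with $u=(\ell,t\ell)$ and $z=(p,y)$. For every $(\xi,\eta)\in T$ there is then a $D$ with

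$$Dt=0,\qquad Dp/p=D\ell+\xi,\qquad Dy/y=t\,D\ell+\eta. \tag{3.3}$$

Let $D_0$ correspond to $(p'/p,\,y'/y)\in T$. Put $E=\partial-D_0$ and $v=-D_0\ell$. Then

$$Et=1,\qquad Ep/p=v,\qquad Ey/y=tv.$$

By Lemma 3.1 i), $T$ contains $(v,tv)$, and hence also its derivative $(v',\,v+tv')$. Let $D_1$ correspond to this derivative. From (3.3),

$$D_1y/y-t\,D_1p/p=v.$$

Applying (3.2) to $E$ and $D_1$, we obtain

$$0=\langle v,\ D_1y/y\rangle-\langle D_1p/p,\ tv\rangle=\langle v,v\rangle.$$

Thus $v=0$. It follows that $Ey=0$ and $JEx=0$, and the rank condition gives $Ex=0$. Since $Et=1$, the element $t$ is transcendental over $R(x,y)$.

The polynomial $\tau\mapsto\det(H-\tau B)$ has coefficients in $R(x,y)$ and leading coefficient $\pm\det B\neq0$. Hence it does not vanish at $t$. Q.E.D.

For the exponential type, $t$ can be algebraic over $R(x,y)$. In a linear program, for instance, a constraint value may equal a constant times $1/\alpha$ along the whole trajectory. The next lemma shows that this is the only kind of dependence we have to deal with.

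**LEMMA 3.3:** Let $h$ be of exponential type, and let $(x,y,\ell)$ be a formal stationary point. Then there are $a,w\in F^m$ such that

i) $\ell=a+w/t$;

ii) $t$ is transcendental over $R(a,w,y)$;

iii) each $|w_j|$ is bounded by a real number.

**PROOF:** Here $D\ell=JDx$ for every $D\in\mathcal D$. Apply Lemma 3.1 with $u=t\ell$ and $z=y$. For every $\xi\in T$ there is a $D$ with

$$Dt=0,\qquad Dy/y-t\,D\ell=\xi,\qquad D\ell\in T,\qquad Dy/y\in T. \tag{3.4}$$

Let $N$ be a matrix with rational number entries whose columns form a basis of $T$, and let $Y=\operatorname{diag}(y)$. The orthogonal projection onto $T$ for the form $\langle\cdot,\cdot\rangle$ is

$$\Pi=N(N^TYN)^{-1}N^TY,$$

with $\Pi=0$ if $T=0$.

Let $D_0$ correspond in (3.4) to $\xi=y'/y-t\,\Pi\ell'$. Put $E=\partial-D_0$ and $v=\Pi E\ell$. Then $Et=1$ and $Ey/y=tv$. Let $D_1$ correspond to $\xi=v$. Since $D_1y/y\in T$, equation (3.2) gives

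$$0=\langle E\ell,\ D_1y/y\rangle-\langle D_1\ell,\ tv\rangle=\langle v,\ D_1y/y-tD_1\ell\rangle=\langle v,v\rangle.$$

Hence $v=0$ and $Ey=0$. The entries of $\Pi$ are rational in $y$, so $E$ commutes with $\Pi$.

Define $a=\Pi\ell$ and $w=u-\Pi u$. Then i) holds. We have $Ea=v=0$, and $Ew=0$ because $Eu\in T$. This proves ii).

For iii), choose $\kappa\in R^m$ with $q\cdot\kappa=q\cdot u$ for all $q$ in a basis of $\Lambda$. Then $u-\kappa\in T$, so $w=\kappa-\Pi\kappa$. If $T=0$ we are done. Otherwise Cramer's rule and the Cauchy–Binet formula give the least squares identity (see [4])

$$\Pi\kappa=\sum_I\theta_I\,NN_I^{-1}\kappa_I.$$

Here $I$ runs over the sets of rows for which $N_I$ is square and nonsingular. The $\theta_I$ sum to one and are proportional to $(\det N_I)^2\prod_{j\in I}y_j$. Thus $\Pi\kappa$ is a convex combination of finitely many real vectors. Q.E.D.

We now follow the line $a+sw$ from $s=1/t$ back to $s=0$, where degeneracy is impossible.

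**LEMMA 3.4:** Let $h$ be of exponential type. Let $U\subseteq X$ be open and let $Q\subseteq R^m$ be closed and convex, both sets being semialgebraic. Put $W=\{z\in U:\phi(z)\in Q\}$. Suppose that $W$ consists of spanning points and that $\phi$ is proper on $W$. If, in Lemma 3.3, $x$ lies in $W$ and $a$ lies in $Q$, then $H(x,y)-tB(x,y)$ is nonsingular.

**PROOF:** First let $a\in Q$, $w$ and $y>0$ be arbitrary *real* vectors. Let $\Sigma(a,w,y)$ be the set of $s\ge0$ for which some $z\in W$ satisfies

$$\phi(z)=a+sw,\qquad \det\big(sH(z,y)-B(z,y)\big)=0. \tag{3.5}$$

We claim that this set has empty interior.

Suppose not, and let $s_0$ be the infimum of its interior. Choose $s_k\in\Sigma$ decreasing strictly to $s_0$, with corresponding points $z_k$. By properness we may assume $z_k\to z_0\in W$. Then $(z_0,s_0)$ satisfies (3.5). Since $B(z_0,y)$ is positive definite, $s_0>0$.

Choose $n$ components $\phi_I$ whose gradients at $z_0$ are independent. The local inverse of $\phi_I$ defines, for $s$ near $s_0$, an analytic curve

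$$z(s)=\phi_I^{-1}(a_I+sw_I)$$

in $U$, with $z(s_k)=z_k$ for large $k$. By the identity theorem, $(z(s),s)$ satisfies all the equations (3.5) for every $s$ near $s_0$. For $s$ slightly less than $s_0$, the point $a+sw$ lies on the segment from $a$ to $\phi(z_0)$, and hence in $Q$. So $z(s)\in W$, and $\Sigma$ contains an interval to the left of $s_0$. This contradiction proves the claim.

The claim is a first-order statement. By fact b it holds over the real closure of $F$, and in particular for the vectors $a,w,y$ of Lemma 3.3. Also by fact b, $\Sigma(a,w,y)$ is described by sign conditions on polynomials in $s$ with coefficients in $R(a,w,y)$. An element of $\Sigma$ which was a root of none of the nonzero polynomials among these would be an interior point. Hence every element of $\Sigma$ is algebraic over $R(a,w,y)$.

If $H(x,y)-tB(x,y)$ were singular, taking $z=x$ in (3.5) would give $1/t\in\Sigma$. This contradicts Lemma 3.3 ii). Q.E.D.

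**THEOREM 3.5:** Assume A-1 and A-2.

i) If $h$ is of power type, then for all but finitely many $\alpha>0$, every stationary point of $P(\cdot\,;\alpha)$ which is a spanning point is nondegenerate.

ii) If $h$ is of exponential type, every point of $X$ is a spanning point, and $g:X\to R^m$ is proper, then for all but finitely many $\alpha>0$, every stationary point of $P(\cdot\,;\alpha)$ is nondegenerate.

For each nonexceptional $\alpha$, the stationary points in question are finite in number. When $X=R^n$, the number of exceptional exponents has a bound depending only on $n$, $m$ and the degrees of the rational functions involved.

**PROOF:** The set of $\alpha>0$ for which some spanning point is a degenerate stationary point is definable. If it is infinite, it contains an interval $(\alpha_0,\alpha_1)$. Select such a point $x(\alpha)$ definably on this interval.

Let $F$ be the field of definable germs to the right of $\alpha_0$, and let $t$ be the germ of the identity. Put $\ell=\phi(x)$ and $y_j=c_j\exp(t\ell_j)$. By (2.1), this is a formal stationary point at which $J$ has rank $n$ and $H-tB$ is singular. In case i) this contradicts Lemma 3.2. In case ii) it contradicts Lemma 3.4 with $U=X$ and $Q=R^m$.

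Nondegenerate stationary points form a discrete definable set, which is finite. Finally, as the coefficients, the weights and $\delta$ vary, the exceptional sets belong to one definable family. The uniform bound follows from fact a. Q.E.D.

Note that the data are never perturbed. On $X=R^n$, the hypotheses of ii) hold as soon as $n$ of the constraints are affine with independent gradients, as with $x\ge0$. They also hold if the constraints include $n+1$ inequalities $|x-a_i|^2\le M$ with affinely independent centers. Thus they can always be arranged by adding redundant constraints when $S_0$ is bounded.

## IV. Bounds for the Hessian and Isolated Trajectories

Theorem 3.5 does not say how close to singular the Hessian can be. We obtain a bound by applying the same lemmas in a field where every quantity smaller than all the functions $\exp(-C\alpha)$ is set equal to zero. The argument covers approximately stationary points as well.

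**THEOREM 4.1:** Assume A-1 and A-2, and let $K\subset X$ be a compact set of spanning points. Then there are $C>0$ and $\bar\alpha$ such that

$$|\nabla P(x;\alpha)|+\sigma\big(\nabla^2P(x;\alpha)\big)\ \ge\ \exp(-C\alpha),\qquad x\in K,\quad\alpha>\bar\alpha. \tag{4.1}$$

**PROOF:** The spanning points form an open set, so we may enlarge $K$ to a finite union of closed balls. It is then definable.

Let $\mathcal H$ be the field of definable germs at $+\infty$, and let $t$ be the germ of the identity. Put

$$\mathcal O=\{u\in\mathcal H:|u|\le\exp(Ct)\text{ for some }C>0\},$$

$$\mathfrak m=\{u\in\mathcal H:|u|\le\exp(-Ct)\text{ for every }C>0\}.$$

Then $\mathcal O$ is a convex subring and $\mathfrak m$ is a convex ideal of it. Since $\mathcal H$ is totally ordered, every element of $\mathcal O\setminus\mathfrak m$ is a unit. Hence $F=\mathcal O/\mathfrak m$ is an ordered field containing $R$, and the residue map preserves weak inequalities.

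For $u\in\mathcal H$, the derivative $u'$ is eventually monotone and of one sign. Therefore, for large $\alpha$,

$$|u'(\alpha)|\le|u(\alpha+1)-u(\alpha)|+|u(\alpha)-u(\alpha-1)|.$$

Thus $\mathcal O$ and $\mathfrak m$ are closed under differentiation, and $F$ inherits a derivation. If $u'\in\mathfrak m$, integration from $\alpha$ to $\infty$ shows that $u$ differs from a real number by an element of $\mathfrak m$. So the kernel of the derivation on $F$ is $R$. The residue of $t$ has derivative $1$ and exceeds every real number.

Let $\gamma(\alpha)$ be the minimum over $K$ of the left side of (4.1), and let $x(\alpha)$ be a definable minimizer. If the theorem is false, then $\gamma\in\mathfrak m$. Being bounded and definable, $x(\alpha)$ converges to some $x_\infty\in K$. Put $\ell=\phi(x)$ and $y_j=c_j\exp(t\ell_j)$.

The germs $x$ and $\ell$ are bounded, so the $y_j$ are positive units of $\mathcal O$. The denominators of our rational functions have nonzero limits along $x$, and so does some $n\times n$ minor of $J(x)$. All of these are units. In particular the entries of $\nabla^2P$ lie in $\mathcal O$.

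The entries of $\nabla P$ lie in $\mathfrak m$. So does the determinant of $\nabla^2P$, because

$$|\det\nabla^2P|\le\sigma(\nabla^2P)\,\|\nabla^2P\|^{n-1}.$$

Now pass to residues, keeping the same letters. The point $x$ lies in every real ball about $x_\infty$, and hence in $X$. We have obtained a formal stationary point over $F$ at which $J$ has rank $n$ and $H-tB$ is singular. For the power type this contradicts Lemma 3.2.

For the exponential type, choose an open ball $U$ about $x_\infty$ whose closure consists of spanning points of $X$ and is mapped injectively by $\phi$. This is possible because $J(x_\infty)$ has rank $n$. Let $Q$ be a closed ball of positive radius about $\phi(x_\infty)$ which misses the image of the boundary of $U$. The set $W$ of Lemma 3.4 is then compact.

In Lemma 3.3, $w$ is bounded by a real number, while $t$ exceeds every real number. Hence both $\ell$ and $a=\ell-w/t$ lie in every real ball about $\phi(x_\infty)$. So $x$ lies in $W$ and $a$ lies in $Q$, and Lemma 3.4 gives the contradiction. Q.E.D.

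To apply this to global maximizers we must confine them to a compact set. This is the role of stability. We add two assumptions.

A-3. $S_{-\delta e}$ is nonempty, and $S_{\eta e}$ is compact for some $\eta>-\delta$.

A-4. For some $M,\alpha_0>0$, we have $f\le M\big(1+\sum_j[h(g_j+\delta)]^{\alpha_0}\big)$ on $X$.

Assumption A-3 covers both situations studied in [10], where $X=R^n$ and $S_0$ is nonempty and compact. For $\delta=0$ it is equivalent to upper semi-continuity of $b\mapsto S_b$ at $0$; see [9]. For small $\delta>0$ it holds whenever some point satisfies $g<0$. Assumption A-4 follows from the growth condition of [10].

**THEOREM 4.2:** Assume A-1 through A-4, and suppose that every optimal solution of $(P_{-\delta e})$ is a spanning point. Then there are $C>0$, $\bar\alpha$ and an integer $k\ge1$ such that, for $\alpha>\bar\alpha$:

i) $P(\cdot\,;\alpha)$ has exactly $k$ global maximizers $x^1(\alpha),\dots,x^k(\alpha)$ on $X$, and each is analytic in $\alpha$;

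ii) as $\alpha\to\infty$, each $x^i(\alpha)$ converges to an optimal solution of $(P_{-\delta e})$, and if $\delta>0$ then $x^i(\alpha)\in S_0$;

iii) on the ball of radius $\exp(-C\alpha)$ about $x^i(\alpha)$, all eigenvalues of $\nabla^2P$ are at most $-\exp(-C\alpha)$, and Newton's method started in this ball converges quadratically to $x^i(\alpha)$.

**PROOF:** We first locate the maximizers, by the method of [10]. Let $f^*$ be the optimal value of $(P_{-\delta e})$. At an optimal solution,

$$P\ge f^*-\alpha^{-1}\sum_jc_j.$$

Fix $\eta_1\in(-\delta,\eta]$. If $x\in X\setminus S_{\eta_1e}$, then $p=\max_jh(g_j(x)+\delta)$ exceeds $\theta=h(\eta_1+\delta)>1$. By A-4,

$$P(x;\alpha)\le M+p^{\alpha_0}\Big(Mm-\alpha^{-1}\theta^{\alpha-\alpha_0}\min_jc_j\Big),\qquad\alpha\ge\alpha_0.$$

The right side tends to $-\infty$ uniformly over such $x$. For large $\alpha$, therefore, global maximizers exist and all of them lie in the compact set $S_{\eta_1e}$. They satisfy $f\ge P\ge f^*-\alpha^{-1}\sum_jc_j$.

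Since $\eta_1$ was arbitrary, every cluster point of maximizers as $\alpha\to\infty$ is optimal in $(P_{-\delta e})$. If $\delta>0$, taking $\eta_1\le0$ shows that the maximizers are eventually in $S_0$.

Let $K$ be a compact neighborhood of the optimal set consisting of spanning points. For large $\alpha$, all the maximizers lie in $K$, at a distance from its boundary which is bounded below. By Theorem 4.1, all eigenvalues of the Hessian at a maximizer are at most $-\mu$, where $\mu=\exp(-C_0\alpha)$. The maximizers are thus isolated.

By fact a, their number is finite, bounded, and eventually equal to a constant $k$. Listing them lexicographically gives definable functions $x^i(\alpha)$. These are eventually continuous, and hence analytic by the implicit function theorem. Their coordinates are bounded and eventually monotone, so they converge. This proves i) and ii).

For large $\alpha$, the norm of the third derivative of $P$ on $K$ is at most $L=\exp(C_1\alpha)$, for some $C_1>0$. Within distance $\mu/(2L)$ of $x^i=x^i(\alpha)$, the eigenvalues of the Hessian are then at most $-\mu/2$. There a Newton step $x\mapsto x^+$ satisfies

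$$|x^+-x^i|\le(L/\mu)\,|x-x^i|^2\le\tfrac12|x-x^i|.$$

Conclusion iii) follows with $C=C_0+C_1+1$ and $\bar\alpha\ge1$. Q.E.D.

When $\delta=0$ the limits solve $(P_0)$. When $S_0$ is the closure of $\{x:g(x)<0\}$, the lower semi-continuous case of [10], the limits are feasible and within any prescribed $\varepsilon$ of the optimal value, provided $\delta>0$ is small enough.

The special case stated in Section I also follows. Upper and lower bounds on the variables make every point spanning, $g$ proper and every $S_b$ compact. They also give A-4 for any polynomial $f$ when $h=\exp$.

## V. Relationship to Other Penalty Functions and Potentials

We first compare (1.1) with the classical methods and examine the hypotheses. In the examples $h=\exp$, $\delta=0$ and $c_j=1$.

**Example 2 (the logarithmic barrier):** Let $q=(1-x_1^2)(1-x_2^2)$, and maximize $f=-q$ subject to $\pm x_i-1\le0$, $i=1,2$. The barrier function is $-q+\mu\log q$. For every $\mu\in(0,1)$ it is maximized on the whole curve $q=\mu$ inside the square, so no maximizer is isolated. Theorems 3.5 and 4.2 apply to this program.

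**Example 3 (the quadratic penalty, and sharpness):** Maximize $-x^4$ subject to $\pm x-1\le0$. For every value of its parameter, the quadratic exterior penalty function has second derivative zero at its maximizer. For (1.1) we have $P''(0;\alpha)=-2\alpha\exp(-\alpha)$. Thus the exponential order in (4.1) cannot be improved.

**Example 4 (analytic data):** Let

$$f=2x_1+x_1x_3+\tfrac12x_2^2\log(2+x_3),\qquad g_1=x_1,\qquad g_{2,3}=x_3\pm x_2.$$

The constraints are linear and independent. A point with $x_2=0$ is stationary if

$$\alpha x_1=\log(2+x_3)=2\alpha\exp(\alpha x_3).$$

For large $\alpha$, the intermediate value theorem gives a solution with $-\alpha^{-1/2}<x_3<0$. These points tend to the origin, and at each of them the second row of the Hessian vanishes. Hence Theorem 4.1 fails for analytic objectives.

**Example 5 (the factor $1/\alpha$):** Let $f=x^2$ and $g_{1,2}=\pm x$. If $1/\alpha$ in (1.1) is replaced by $1/\alpha^2$, the penalty function becomes $x^2-2\alpha^{-2}\cosh\alpha x$. Its maximizer $0$ is degenerate for every $\alpha$. So $\beta=1/\alpha$ cannot be replaced by an arbitrary function of $\alpha$.

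**Example 6 (the two types differ):** Let

$$f=\exp(1)\,x_1+x_1x_2^2,\qquad g_1=x_1,\qquad g_{2,3}=\pm x_1x_2.$$

For every $\alpha$, the point $(1/\alpha,0)$ is a spanning point and a degenerate stationary point. Thus Theorem 3.5 i) does not hold for the exponential type. Theorem 4.1 is not contradicted, because the limit $(0,0)$ is not a spanning point.

When $f=0$, the function (1.1) is a multiple of a positive sum of exponentials or powers. Several familiar potentials have this form. The two corollaries below hold for every choice of positive weights, including equal weights, about which generic statements give no information.

**COROLLARY 5.1:** Let $a_1,\dots,a_m\in R^n$ and $c_1,\dots,c_m>0$ be arbitrary. For all but finitely many $\alpha>0$, every stationary point of the Gaussian mixture $\sum_jc_j\exp(-\alpha|x-a_j|^2)$ is nondegenerate. The same holds for the potential $\sum_jc_j|x-a_j|^{-2\alpha}$.

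**PROOF:** Both functions have the form $\sum_jc_j\psi(|x-a_j|^2)$ with $\psi'<0$. Every stationary point therefore lies in the affine hull $A$ of the $a_j$. At such a point the Hessian splits into a block along $A$ and a negative multiple of the identity normal to $A$. So we may assume $A=R^n$. The vectors $x-a_j$ then span $R^n$ for every $x$.

Take $f=0$ and $\delta=0$. For the mixture, apply Theorem 3.5 ii) with $g_j=-|x-a_j|^2$. For the potential, apply Theorem 3.5 i) with $h(\xi)=1+\xi$ and $g_j=|x-a_j|^{-2}-1$, on the complement of the $a_j$. Q.E.D.

**COROLLARY 5.2:** Fix $N\ge3$ and positive numbers $m_1,\dots,m_N$. For distinct points $z_1,\dots,z_N$, put $r_{ij}=|z_i-z_j|$ and $U_s=\sum_{i<j}m_im_jr_{ij}^{-s}$. For all but finitely many $s>0$, the exceptions depending on the $m_i$:

i) every noncollinear planar central configuration of $U_s$ is nondegenerate modulo similarities;

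ii) every stationary configuration of $U_s$ on the unit sphere in $R^3$ which is not contained in a great circle is nondegenerate modulo rotations.

**PROOF:** For i), normalize $z_1=(0,0)$ and $z_2=(1,0)$, and put $\Theta=\sum_{i<j}m_im_jr_{ij}^2$. Central configurations are the stationary points of

$$\Theta^{s/2}U_s=\sum_{i<j}m_im_j\,(\Theta/r_{ij}^2)^{s/2},$$

and nondegeneracy refers to this function. Apply Theorem 3.5 i) with $f=0$, $\delta=0$, $h(\xi)=1+\xi$, $g_{ij}=\Theta/r_{ij}^2-1$ and $\alpha=s/2$.

It remains to check the spanning condition. Since $r_{12}=1$, a displacement which fixes every $g_{ij}$ to first order fixes $\Theta$, and hence every $r_{ij}$. It therefore fixes any point $z_k$ off the line through $z_1$ and $z_2$. Each remaining point is then fixed by its distances to $z_1,z_2,z_k$. So noncollinear configurations are spanning points.

For ii), relabel so that $z_2\ne\pm z_1$. Only finitely many labelings are needed. Place $z_1$ at the north pole and $z_2$ on a fixed meridian, and use stereographic coordinates from $z_1$. The functions $g_{ij}=r_{ij}^{-2}-1$ are rational in these coordinates.

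A displacement which fixes all distances to first order fixes $z_2$. It then fixes a point off the great circle through $z_1$ and $z_2$, and then all the others. Theorem 3.5 i) applies as before. Q.E.D.

These results do not identify the exceptional exponents, and so make no assertion about any prescribed exponent. Exceptions do occur: for $s=1$ there are degenerate central configurations with positive masses [14]. Likewise, the proofs in Section IV do not give numerical values for $C$ and $\bar\alpha$.
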